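# Finiteness and Gaussian Rigidity of Zero Efficiency Gain for Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which distributions does a correct density ratio model (DRM) fail to improve the estimation of entropic optimal transport (EOT)? Ma, Zhuang, and Liu showed that the efficiency gain vanishes exactly when a contrast of the two EOT potentials lies in the tilt span. We study the solutions of this nonlinear condition. On a compact support of positive volume, every baseline has only finitely many zero-gain tilts, whatever the continuous basis. For polynomial, spline, Fourier, and ReLU bases, the only solutions are equal marginals with balanced sampling. On unbounded support, zero gain at all small tilts forces the basis to be quadratic and, under unbalanced sampling, the baseline to be Gaussian. For the linear basis we find all sub-Gaussian solutions, including non-Gaussian ones with two periodic factors. For polynomial bases, zero gain at a single pair forces normality when the sampling ratio is irrational, but need not when it is an integer. The main tool is that the complex singularities of the contrast have residues in a countable set.

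## 1 Introduction

A DRM links a source $F_0$ and a target $F_1$ through $r=dF_1/dF_0=\exp(\theta^\top Q)$. The basis $Q=(1,q^\top)^\top$ is fixed and the baseline $F_0$ is unknown. Ma, Zhuang, and Liu (2026) computed what this link is worth for estimating the EOT cost.

Let $\rho_0,\rho_1\in(0,1)$ be the limiting sampling fractions. Put $\gamma=\rho_1/\rho_0$ and $\omega=\rho_0+\rho_1r$. With EOT potentials $(u,v)$ and contrast $\zeta=v-\gamma u$, their identity for the nonparametric (NP) and DRM efficiency bounds reads
$$
G:=V_{\rm NP}-V_{\rm DRM}=\gamma^{-1}\min_b E_1\{(\zeta-b^\top Q)^2/\omega\}.\tag{1}
$$
Thus the empirical plug-in estimator is already efficient exactly when $\zeta\in\operatorname{span}(Q)$.

This criterion does not say which distributions satisfy it, because $\zeta$ depends on the tilt through the Schrödinger equations. Can a basis contain the contrasts generated by all of its own tilts, so that pooling is useless throughout an exponential family? Saturated bases on finite sets do this. So does the quadratic basis with a Gaussian baseline. We ask what else can happen.

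On a compact support of positive volume, a basis can capture only finitely many of its own contrasts (Theorem 1). The usual bases capture only the zero contrast (Theorem 2). Without compactness, an identically zero gain under unbalanced sampling characterizes the normal law, with no prior restriction on the form of the basis (Theorem 3). Non-Gaussian solutions at a given tilt do exist. We classify them for the linear basis (Theorem 4) and show that their existence for polynomial bases depends on the arithmetic of $\gamma$ (Theorem 5).

## 2 Related Work

**Efficiency under density ratio models.** Empirical likelihood for the DRM goes back at least to Qin (1998). Chen and Liu (2013) and Yuan, Li, and Wu (2022) compare variances for quantiles and estimating equations. Kanamori, Suzuki, and Sugiyama (2012) treat $f$-divergences. The closest work is Ma et al. (2026), from which we take (1). They observe that equal marginals with balanced sampling give zero gain, and they mention location-tilt families as further examples. We know of no earlier description of the zero-gain set.

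**EOT potentials.** Gaussian marginals have quadratic potentials (Janati et al., 2020; Mallasto et al., 2022). Theorems 3 and 5(a) are converses that need only one linear combination of the potentials. We use the sub-Gaussian theory and the compactness argument of Mena and Niles-Weed (2019). Our identification lemma adapts the use of kernel positivity for self-transport by Feydy et al. (2019).

**Characterizations of normality.** Theorem 3 is in the spirit of Kagan, Linnik, and Rao (1965), who characterize the normal law by admissibility of the sample mean. Deducing normality from a zero-free Laplace transform is classical (Cramér, 1936; Marcinkiewicz, 1939). Zhang (2026) recently used this idea for the minimum mean squared error. Measures whose translates are exponential tilts appear in the lognormal moment problem (Pakes, 1996). The test-function step in Appendix D comes from the Allegretto–Piepenbrink theory of positive supersolutions (Cycon et al., 1987).

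## 3 The Zero-Gain Problem

### 3.1 Model and assumptions

The EOT cost is the minimum of $\int\frac12|x-y|^2\,d\pi+\varepsilon\operatorname{KL}(\pi\Vert F_0\otimes F_1)$ over couplings $\pi$, with $\varepsilon>0$ fixed. Rescaling space by $\varepsilon^{-1/2}$ preserves zero gain, so we take $\varepsilon=1$. A finite measure is *sub-Gaussian* if it integrates $e^{a|x|^2}$ for some $a>0$. A *quadratic* is a polynomial of degree at most two.

**Assumption 1.** The baseline $F_0$ is sub-Gaussian, and its support $K\subset\mathbb R^d$ has positive Lebesgue measure. The map $q:K\to\mathbb R^p$ is continuous, $p\ge1$, and $1,q_1,\dots,q_p$ are linearly independent on $K$.

The target is $F_1=R_\beta\propto e^{\beta^\top q}F_0$. We consider only tilts $\beta$ for which $R_\beta$ is a sub-Gaussian probability measure and $q\in L^2(R_\beta)$. If $K$ is compact, every tilt qualifies. The baseline need not have a density.

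Ma et al. prove (1), and its attainment by their pooled estimator DRM-EOT, on compact support. On unbounded support we take the right side of (1) as the definition of $G$. In both cases, continuity shows that $G=0$ if and only if $\zeta|_K\in\operatorname{span}(Q)$.

### 3.2 Schrödinger factors and residues

Define the *Schrödinger factors* $\mu_0=e^{u-|x|^2/2}F_0$ and $\mu_1=e^{v-|x|^2/2}F_1$. Write $L_\mu(z)=\int e^{z\cdot x}\mu(dx)$ and $L_g=L_{\mu_g}$. The Schrödinger equations become
$$
u=\tfrac12|x|^2-\log L_1,\qquad v=\tfrac12|x|^2-\log L_0,\qquad F_0=L_1\mu_0,\qquad F_1=L_0\mu_1.\tag{2}
$$
We regard the contrast as a real-analytic function on $\mathbb R^d$, modulo constants:
$$
\zeta=\tfrac{1-\gamma}{2}|x|^2+\gamma\log L_1-\log L_0.\tag{3}
$$

The functions $L_g$ are entire. For a unit vector $\xi\in\mathbb R^d$ and $z\in\mathbb C$, let $m_g(\xi,z)$ be the order of vanishing of $t\mapsto L_g(t\xi)$ at $z$. The derivative of $t\mapsto\zeta(t\xi)$ extends meromorphically to $\mathbb C$, with residue
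$$
\operatorname{res}_{\xi,z}\zeta=\gamma\,m_1(\xi,z)-m_0(\xi,z)\in\gamma\mathbb Z+\mathbb Z.\tag{4}
$$
Residues are linear functionals, yet on contrasts they take only countably many values. This limits how many contrasts a finite-dimensional space can hold.

## 4 Compact Support

### 4.1 Finiteness for an arbitrary basis

**Theorem 1 (Finitely many zero-gain tilts).** Under Assumption 1, let $K$ be compact. There is a finite $N$, depending only on $K$ and $Q$, with the following properties.

(a) For every $\gamma>0$ and every baseline with support $K$, at most $N$ tilts $\beta\in\mathbb R^p$ have zero gain.

(b) If $\gamma$ is irrational, at most $N$ pairs $(F_0,F_1)$ with support $K$ have zero gain in the entire DRM.

Hence DRM-EOT is strictly more efficient than the empirical plug-in outside a finite set of tilts. Part (b) holds although the baseline is infinite-dimensional. It fails at $\gamma=1$, where every pair $(F,F)$ has zero gain.

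The bound must depend on the basis. Given a baseline and $k$ targets with continuous positive ratios, a basis spanning their log ratios and contrasts has at least $k$ zero-gain tilts.

The proof uses positive volume only through the identity theorem for analytic functions. On the line, Theorem 1 therefore holds for every infinite compact $K$. It fails for finite $K$ with a saturated basis. Appendix B gives the proof.

### 4.2 Standard bases

Call $Q$ *locally meromorphic* if, on some subset of $K$ of positive measure, every $q_j$ equals a quotient of entire functions on $\mathbb C^d$. This class contains polynomial, rational, Fourier, and Gaussian radial bases. It also contains splines and the features of ReLU networks, since one polynomial piece is enough.

**Theorem 2 (Only the trivial zero).** Under Assumption 1, let $K$ be compact and $Q$ locally meromorphic. Then $G=0$ if and only if $F_0=F_1$ and $\rho_0=\rho_1$.

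**Corollary 1 (Polynomial bases).** In the setting of Theorem 2, let $Q$ be polynomial, and suppose $F_0\ne F_1$ or $\gamma\ne1$.

(a) We have $0<V_{\rm DRM}<V_{\rm NP}$.

(b) Suppose $K=[-1,1]$ and $F_0$ has a density bounded above and away from zero. Let $G_k$ be the gain for the basis $(1,x,\dots,x^k)$. Then
$$
\limsup_{k\to\infty}G_k^{1/(2k)}=1/\varrho\in(0,1),
$$
where $\varrho$ is the sum of the semiaxes of the smallest ellipse with foci $\pm1$ that passes through a pole of $\zeta'$.

Ma et al. report a quadrature gain of $2.71\times10^{-7}$ for uniform marginals, $\gamma=4$, and the quadratic basis. Theorem 2 shows that this gain is strictly positive, and part (b) gives its geometric decay rate as the degree grows. Part (a) verifies the positive-variance condition that their confidence intervals require.

## 5 Unbounded Support

### 5.1 A characterization of the normal law

**Theorem 3 (Gaussian rigidity).** Under Assumption 1, suppose $E_0\exp\{a(|X|^2+|q(X)|)\}<\infty$ for some $a>0$. Fix $\gamma$, and suppose the gain vanishes for every $\beta$ in a neighborhood of zero.

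(a) Each $q_j$ agrees on $K$ with a quadratic.

(b) If $\gamma\ne1$, or if $\operatorname{span}(Q)$ contains all linear functions, then $F_0$ is Gaussian.

Conversely, a Gaussian baseline with the full quadratic basis has zero gain at every tilt, by the closed form of Janati et al. (2020). Under unbalanced sampling, a baseline therefore admits a basis as in Theorem 3 if and only if it is Gaussian.

Some extra condition is needed at $\gamma=1$. For $F_0=N(0,1)\otimes F'$ and $q(x)=x_1$, the contrast is a multiple of $x_1$ for every $F'$. Appendix C proves the theorem.

### 5.2 All solutions for the linear basis

**Theorem 4 (Linear tilts).** Under Assumption 1, let $q(x)=x$.

(a) If $\gamma\ne1$, the gain is positive for every baseline and every tilt.

(b) If $\gamma=1$ and $\beta\ne0$, the gain is zero if and only if
$$
F_0(dx)\propto e^{b\cdot x}L_\mu(x)\,\mu(dx),\qquad
\mu(dx)=\exp\Big\{-\frac{(\kappa\cdot x-c)^2}{2\,\kappa\cdot b}\Big\}\lambda(dx).\tag{5}
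$$
Here $b\in\mathbb R^d$, $c\in\mathbb R$, $\kappa=b+\beta$, and $\kappa\cdot b>0$. The measure $\lambda$ is invariant under translation by $b$, and $\mu$ is nonzero and sub-Gaussian.

On the line, Lebesgue measure $\lambda$ gives Gaussian location shifts. Other choices give two periodic factors with different periods. For example, take $b=\beta=\pi$, $c=0$, and $\lambda(dx)=(1+s\cos2x)\,dx$ with $|s|<1$. Then $L_\mu(x)=\sqrt\pi\,e^{x^2/4}(1+se^{-1}\cos x)$. The densities
$$
f_0(x)\propto e^{\pi x-3x^2/4}(1+s\cos2x)(1+se^{-1}\cos x),\qquad f_1(x)\propto e^{\pi x}f_0(x)
$$
have zero gain under balanced sampling. For $s\ne0$ they are neither Gaussian nor translates of each other. Appendix D proves the theorem.

### 5.3 Arithmetic of the sampling ratio

Theorem 3 assumes zero gain along a family. Whether a single pair suffices depends on $\gamma$.

**Theorem 5 (Irrational and integer ratios).**

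(a) Under Assumption 1, let $Q$ be locally meromorphic and $\gamma$ irrational. If $G=0$, then $F_0$ and $F_1$ are Gaussian.

(b) If $\gamma$ or $1/\gamma$ is an integer, the DRM on $\mathbb R$ with $Q=(1,x^2,x^4)^\top$ contains a pair that has zero gain and is not Gaussian. Both marginals are sub-Gaussian and have smooth positive densities.

The reason is visible in (4). A polynomial contrast requires the zeros of $L_0$ and $L_1$ to cancel, with multiplicities in ratio $\gamma$. For an integer ratio, convolution powers produce this cancellation. Appendix E uses a fixed point to make it compatible with the DRM.

## 6 Discussion and Limitations

On compact supports of positive volume, a correct DRM strictly improves the efficiency bound at all but finitely many tilts. Continuous families with zero gain require an unbounded or a null support. Under the hypotheses of Theorem 3(b), the unbounded families are Gaussian.

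These results concern exact zeros. A positive gain can be very small, as Corollary 1 shows. We do not know whether $N$ can be bounded in terms of $p$ and $K$ alone. Theorem 5 leaves open the remaining rational ratios, such as $3/2$, for nonlinear polynomial bases. We do not treat lower-dimensional supports such as spheres, or attainment of the bound on unbounded support.

# Appendices

Appendix A develops the residue calculus and shows that the contrast identifies the target. Appendix B treats compact supports. Appendices C, D, and E prove Theorems 3, 4, and 5. Throughout, we use that a real-analytic function on $\mathbb R^d$ vanishing on a set of positive measure is zero.

## A Preliminaries

### A.1 Schrödinger factors

For sub-Gaussian marginals there are $u\in L^1(F_0)$ and $v\in L^1(F_1)$ such that, for all $x,y\in\mathbb R^d$,
$$
e^{-u(x)}=\int e^{v(y')-|x-y'|^2/2}F_1(dy'),\qquad e^{-v(y)}=\int e^{u(x')-|x'-y|^2/2}F_0(dx').\tag{A.1}
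$$
Every integrable solution is an optimal dual pair, and $E_0u+E_1v$ equals the EOT cost. The solution is unique up to $(u+c,v-c)$. See Mena and Niles-Weed (2019, Section 1.2 and Appendix A) and Nutz (2021).

Unless stated otherwise, normalize by $E_0u=E_1v\ge0$. For the pair $(F_0,F_0)$, uniqueness gives $u=v=:u^\circ$. We write $\mu^\circ$ for the common factor and $\zeta^\circ=(1-\gamma)u^\circ$ for the contrast.

Expanding the square in (A.1) gives (2). Jensen's inequality gives $\log L_g(x)\ge x\cdot E_gX-\frac12E_g|X|^2$. Combining this with (2) yields
$$
\log L_g(x)\ge-C(1+|x|),\qquad \mu_g\le e^{C(1+|x|)}F_g,\qquad |L_g(z)|\le e^{C(1+|z|^2)}\quad(z\in\mathbb C^d).\tag{A.2}
$$
The constant is uniform over marginals dominated by a single sub-Gaussian measure.

We record three consequences.

**(F1)** Let $\mu_0,\mu_1$ be sub-Gaussian measures such that $L_1\mu_0$ and $L_0\mu_1$ are sub-Gaussian probabilities. Then $\mu_0,\mu_1$ are factors of that pair, because (2) defines a solution of (A.1) with at most quadratic growth. By Tonelli's theorem, $L_1\mu_0$ and $L_0\mu_1$ always have the same mass.

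**(F2)** If $\log L_0$ and $\log L_1$ are quadratic, the factors are multiples of Gaussian laws. They are nondegenerate because $K$ has positive measure. By (2), both marginals are Gaussian.

**(F3)** Suppose $\gamma=1$, $F_1=R_\beta$, and $\zeta=b\cdot x$. Let $\tau_b$ denote the pushforward under $x\mapsto x+b$. By (3), $L_1\propto e^{b\cdot x}L_0$, so $\mu_1\propto\tau_b\mu_0$. The DRM states that $L_0\mu_1=rL_1\mu_0$. Hence, for a constant $\alpha$,
$$
\tau_b\mu_0=e^{\alpha+\beta^\top q(x)+b\cdot x}\mu_0.\tag{A.3}
$$

### A.2 Residues

Let $\mathcal L$ be the real vector space, modulo constants, spanned by the quadratics and by $\log L_\mu$ for nonzero sub-Gaussian $\mu$. For $f\in\mathcal L$, the derivative of $t\mapsto f(t\xi)$ has a unique meromorphic extension to $\mathbb C$. Its residue at $z$ defines the linear functional $\operatorname{res}_{\xi,z}$. Put
$$
W=\{f\in\mathcal L:\ f|_K\in\operatorname{span}(Q)\}.
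$$
Restriction to $K$ is injective on $\mathcal L$, so $\dim W\le p$. Zero gain means $\zeta\in W$. The space $W$ does not depend on $F_0$ or $\gamma$.

**Lemma 1.**

(a) If $f\in\mathcal L$ has $\operatorname{res}_{\xi,z}f=0$ for all $z$ and a dense set of directions $\xi$, then $f$ is quadratic.

(b) There are $(\xi_j,z_j)$, $j\le k\le p$, such that every $f\in W$ with $\operatorname{res}_{\xi_j,z_j}f=0$ for all $j$ is quadratic.

(c) If $Q$ is locally meromorphic, every $f\in W$ is quadratic.

(d) Let $\mu$ have support $K\subset\{|x|\le R\}$, and put $h_K(\xi)=\max_{x\in K}\xi\cdot x$. Then $t\mapsto L_\mu(t\xi)$ vanishes at $z$ to order at most $3R|z|$. Moreover, $\log L_\mu(t\xi)=t\,h_K(\xi)+o(t)$ as $t\to+\infty$.

*Proof.* (a) Each function $t\mapsto L_\mu(t\xi)$ is entire of order at most two and is nonzero at $0$. Let $z_i$ be its zeros, listed with multiplicity. Hadamard's theorem gives $\sum_i|z_i|^{-3}<\infty$ and
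$$
L_\mu(t\xi)=e^{P(t)}\prod_i\Big(1-\frac t{z_i}\Big)\exp\Big(\frac t{z_i}+\frac{t^2}{2z_i^2}\Big),\qquad \deg P\le2.
$$
Differentiate the logarithm three times and take linear combinations. This gives
$$
\frac{d^3}{dt^3}f(t\xi)=2\sum_z\frac{\operatorname{res}_{\xi,z}f}{(t-z)^3}.
$$
Under the hypothesis, each homogeneous Taylor term of $f$ at $0$ of degree at least three vanishes in a dense set of directions. These terms are therefore zero. Since $f$ is analytic, it is quadratic.

(b) The restrictions of the residue functionals span a subspace of the dual of $W$. Choose a basis of this subspace among them and apply (a).

(c) There are entire $g$ and $h\not\equiv0$ with $hf=g$ on a set of positive measure, and hence on $\mathbb R^d$. For a dense set of $\xi$, the function $t\mapsto h(t\xi)$ is not identically zero. For these directions, $f(t\xi)$ itself extends meromorphically. The derivative of a meromorphic function has no residues, so (a) applies.

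(d) We have $|L_\mu(t\xi)|\le L_\mu(0)e^{R|t|}$ for complex $t$. If $z$ is a zero of order $m$, Jensen's formula on the circle of radius $3|z|$ gives $m\log3\le3R|z|$. The last claim holds because $\mu$ is carried by $\{\xi\cdot x\le h_K(\xi)\}$ and charges $\{\xi\cdot x>h_K(\xi)-\delta\}$ for each $\delta>0$. ∎

### A.3 The contrast identifies the target

**Lemma 2.** Fix $F_0$ and $\gamma$, and put $\eta=\min(\gamma,1)$. Suppose two sub-Gaussian targets have the same contrast $\zeta$ modulo constants, and $E_0e^{|\zeta-\zeta^\circ|/\eta}<\infty$. Then the targets are equal.

*Proof.* For $f,g\ge0$, define
$$
\mathcal E(f,g)=\iint f(x)g(y)\,e^{u^\circ(x)+u^\circ(y)-|x-y|^2/2}\,F_0(dx)F_0(dy).
$$
We have $e^{-|x-y|^2/2}=(2/\pi)^{d/2}\int e^{-|x-z|^2}e^{-|y-z|^2}dz$. Thus $\mathcal E$ is the $L^2(dz)$ inner product of linear images of $f$ and $g$, and it obeys the Cauchy–Schwarz and triangle inequalities. By (A.1), $\mathcal E(f,1)=E_0f$. Hence $(E_0f)^2\le\mathcal E(f,f)$.

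Fix a representative $P$ of $\zeta-\zeta^\circ$. Replacing $(u,v)$ by $(u+c,v-c)$ shifts $v-\gamma u$ by $-(1+\gamma)c$. For each target we may therefore arrange that $v-\gamma u=(1-\gamma)u^\circ+P$ exactly. Put $h=u-u^\circ$, so that $v-u^\circ=\gamma h+P$. The second equation in (A.1) gives
$$
\mathcal E(f,e^h)=E_0\big(fe^{-\gamma h-P}\big),\qquad f\ge0.\tag{A.4}
$$

We first show that $\mathcal E(e^h,e^h)<\infty$. Let $A=\{0\le h\le M\}$ and $f=e^h1_A$. Since $f$ is bounded, $\mathcal E(f,f)$ is finite. By (A.4) and Hölder's inequality,
$$
\mathcal E(f,f)\le\mathcal E(f,e^h)\le E_0\big(1_Ae^{(1-\eta)h-P}\big)\le(E_0f)^{1-\eta}\big(E_0e^{-P/\eta}\big)^\eta\le C\,\mathcal E(f,f)^{(1-\eta)/2}.
$$
So $\mathcal E(f,f)$ is bounded uniformly in $M$. Monotone convergence and $e^h\le1+e^h1_{\{h\ge0\}}$ prove the claim.

Let $h'$ belong to the second target. All terms below are now finite, and (A.4) gives
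$$
0\le\mathcal E(e^h-e^{h'},e^h-e^{h'})=E_0\big\{(e^h-e^{h'})(e^{-\gamma h}-e^{-\gamma h'})e^{-P}\big\}.
$$
The integrand is strictly negative wherever $h\ne h'$. Hence $u=u'$ on $K$, and by analyticity on $\mathbb R^d$. Then also $v=v'$. By (2), the Laplace transforms agree, so the factors and the targets agree. ∎

## B Proofs for compact support

**Proof of Theorem 1.** Let $K\subset\{|x|\le R\}$. Take $(\xi_j,z_j)$ from Lemma 1(b) and set
$$
N=\prod_{j\le k}(1+3R|z_j|)^2.
$$
Fix $\gamma$. By (4) and Lemma 1(d), the vector $(\operatorname{res}_{\xi_j,z_j}\zeta)_{j\le k}$ takes at most $N$ values over all pairs with support $K$.

Suppose two zero-gain pairs have the same vector, and let $\zeta,\zeta'\in W$ be their contrasts. By Lemma 1(b),
$$
\zeta-\zeta'=\gamma\log(L_1/L_1')-\log(L_0/L_0')
$$
is quadratic. All four factors have support $K$, so Lemma 1(d) shows that this quadratic is $o(t)$ along every ray. It is therefore constant. Zero-gain pairs thus have at most $N$ distinct contrasts.

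For (a), fix $F_0$. The integrability condition of Lemma 2 is automatic on compact $K$. Each contrast therefore comes from at most one target, and by linear independence from at most one $\beta$.

For (b), let two pairs have the same contrast. By (4), $\gamma(m_1-m_1')=m_0-m_0'$ at every $(\xi,z)$. Since $\gamma$ is irrational, $m_g=m_g'$. By Lemma 1(a) and (d), each $\log(L_g/L_g')$ is constant. The factors are proportional, so (2) shows that the pairs coincide. ∎

**Proof of Theorem 2.** If $F_0=F_1$ and $\gamma=1$, then $\zeta=0$. Conversely, suppose $G=0$. By Lemma 1(c), $\zeta$ is quadratic. Hence so is $P=\gamma\log L_1-\log L_0$.

Lemma 1(d) gives $P(t\xi)=(\gamma-1)t\,h_K(\xi)+o(t)$. So $P$ is affine, and its slope $b$ satisfies $b\cdot\xi=(\gamma-1)h_K(\xi)$ for all $\xi$. Adding the identities for $\xi$ and $-\xi$ gives
$$
(\gamma-1)\{h_K(\xi)+h_K(-\xi)\}=0.
$$
The set $K$ has positive width, so $\gamma=1$ and $b=0$. Thus $L_0\propto L_1$ and $\mu_0\propto\mu_1$. By (2), $F_0=F_1$. ∎

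**Proof of Corollary 1.** (a) The upper inequality is Theorem 2. Put $\phi_0=u-E_0u$ and $\phi_1=v-E_1v$. By Ma et al. (2026, Theorem 1), $V_{\rm DRM}=\rho_0E_0g_0^2+\rho_1E_1g_1^2$, where the canonical gradient satisfies $\rho_0g_0+\rho_1rg_1=\phi_0+r\phi_1$.

If $V_{\rm DRM}=0$, the analytic function $\phi_0+r\phi_1$ vanishes on $K$, and hence everywhere. This is impossible, because $\phi_g(x)=|x|^2/2+O(|x|)$ is positive for large $|x|$.

(b) The proof of Theorem 2 shows that $\zeta$ is not quadratic. By Lemma 1(a), $\zeta'$ has a pole. Its poles are isolated and nonreal, so $1<\varrho<\infty$. The function $\zeta$ extends holomorphically to the interior of the ellipse with parameter $\varrho$, and to no larger such ellipse.

The Legendre coefficients of $\zeta$ therefore satisfy $\limsup|a_k|^{1/k}=1/\varrho$ (Szegő, 1975, Theorem 9.1.1). The weight $F_1/\omega$ is comparable to Lebesgue measure on $[-1,1]$. So $G_k$ is comparable to $\sum_{j>k}a_j^2/(2j+1)$, which gives the claim. ∎

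## C Proof of the Gaussian characterization

Write $\zeta_\beta$ and $L_{g,\beta}$ for the quantities attached to $(F_0,R_\beta)$.

**Continuity.** For $|\beta|\le a/2$ we have $R_\beta\le Ce^{a|q|/2}F_0$, and the right side is sub-Gaussian. Hence (A.2) holds uniformly in $\beta$.

Let $\beta_n\to\beta$. By Montel's theorem, every subsequence has a further subsequence along which $L_{0,\beta_n}$ and $L_{1,\beta_n}$ converge locally uniformly. The bounds (A.2) justify dominated convergence in (A.1) and in the normalization. By uniqueness, the limits are $L_{0,\beta}$ and $L_{1,\beta}$. On a ball of zero-gain tilts, $\beta\mapsto\zeta_\beta$ is therefore a continuous map into the finite-dimensional space $W$.

**The basis is quadratic.** Each $\operatorname{res}_{\xi,z}\zeta_\beta$ is continuous in $\beta$ and takes values in the countable set $\gamma\mathbb Z+\mathbb Z$. It is thus constant on the ball. By Lemma 1(a), $P_\beta=\zeta_\beta-\zeta^\circ$ lies in the subspace $W_2\subset W$ of quadratics.

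As $\beta\to0$ we have $P_\beta\to0$. Since $F_0$ is sub-Gaussian, $E_0e^{|P_\beta|/\eta}<\infty$ on a smaller ball. By Lemma 2, $\beta\mapsto P_\beta$ is a continuous injection from this ball in $\mathbb R^p$ into $W_2$.

We know that $\dim W_2\le\dim W\le p$. Invariance of domain forces $\dim W_2=p$ and makes the map a homeomorphism onto a neighborhood of zero. Hence $W_2=W$, and $W_2$ restricts onto $\operatorname{span}(Q)$ modulo constants. This proves (a).

**Unbalanced sampling.** If $\gamma\ne1$, then $(1-\gamma)u^\circ=\zeta^\circ\in W_2$. So $u^\circ$ is quadratic, and $F_0$ is Gaussian by (F2).

**Balanced sampling.** Let $\gamma=1$, and suppose $\operatorname{span}(Q)$ contains the linear functions. Fix a unit vector $\xi$. The homeomorphism provides tilts $\beta_t\to0$ with $\zeta_{\beta_t}=t\,\xi\cdot x$ for small $t>0$.

Put $\mu^t=F_0/L_{1,\beta_t}$. Then $\mu^t\to\mu^\circ$ in total variation on compact sets. By (A.3), for $\chi\in C_c^\infty$,
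$$
\int\{\chi(x+t\xi)-\chi(x)\}\,\mu^t(dx)=\int\chi\,(e^{S_t}-1)\,d\mu^t.\tag{C.1}
$$
Here $S_t=\alpha_t+\beta_t^\top q+t\,\xi\cdot x$, which is quadratic by (a). Testing with one $\chi\ge0$ of positive $\mu^\circ$-integral shows that $\alpha_t\to0$. Thus $S_t\to0$.

Fix a norm on the quadratics. Along a subsequence, $(t,S_t)/(t+\|S_t\|)$ converges to some $(c,S)\ne(0,0)$. Dividing (C.1) by $t+\|S_t\|$ and passing to the limit gives
$$
c\int\partial_\xi\chi\,d\mu^\circ=\int\chi S\,d\mu^\circ\qquad\text{for all }\chi\in C_c^\infty.
$$
If $c=0$, then $S$ vanishes on $K$, so $S=0$. This is excluded. Hence each distributional derivative $\partial_i\mu^\circ$ is a quadratic multiple of $\mu^\circ$.

By iteration, all derivatives of $\mu^\circ$ are locally finite measures, so $\mu^\circ$ has a smooth density $f$. Along every line, $f$ solves a homogeneous linear first-order equation. It is therefore positive everywhere, and $\log f$ is a polynomial of degree at most three. A nonzero cubic part is positive on an open cone, which contradicts integrability. So $\mu^\circ$ is a multiple of a Gaussian law, and (F2) completes the proof. ∎

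## D Proof of the linear classification

### D.1 Unbalanced sampling

Exchanging the groups replaces $(\gamma,\beta,\zeta)$ by $(1/\gamma,-\beta,-\zeta/\gamma)$. We may thus assume $\gamma>1$. Suppose $G=0$. Then $v=\gamma u+b\cdot x+c$ on $\mathbb R^d$.

If $\beta=0$, then $u^\circ$ is affine. By (2), $\mu^\circ$ is a multiple of a Gaussian law with identity covariance. Then $F_0$ has a log-affine density on $\mathbb R^d$, which is impossible.

Let $\beta\ne0$ and $r=e^{\alpha+\beta\cdot x}$. For $x\in\mathbb R^d$, write $E^x$ for expectation when $Y$ has law $e^{x\cdot y}\mu_1(dy)/L_1(x)$. By (2), this law has mean $x-\nabla u(x)$ and covariance $I-\nabla^2u(x)$. In particular $\nabla^2u\preceq I$, so
$$
u(Y)\le u(x)+\nabla u(x)\cdot(Y-x)+\tfrac12|Y-x|^2.
$$
Taking expectations gives
$$
E^xu(Y)-u(x)\le\tfrac12\{d-\Delta u(x)-|\nabla u(x)|^2\}.\tag{D.1}
$$

Put $w=u-v=\log(L_0/L_1)$. The DRM gives $\mu_0=e^wr^{-1}\mu_1$. Taking Laplace transforms yields $e^{w(x)}=E^x\{e^{w(Y)}/r(Y)\}$. By Jensen's inequality,
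$$
E^xw(Y)-w(x)\le\alpha+\beta\cdot\{x-\nabla u(x)\}.
$$
Substitute $w=-(\gamma-1)u-b\cdot x-c$ and use (D.1):
$$
\frac{\gamma-1}{2}\big(\Delta u+|\nabla u|^2-d\big)+(b+\beta)\cdot\nabla u\le\alpha+\beta\cdot x.
$$
Young's inequality absorbs the term linear in $\nabla u$. For a constant $C$,
$$
\Delta u+\tfrac12|\nabla u|^2\le C+\frac{2\beta\cdot x}{\gamma-1}\qquad\text{on }\mathbb R^d.\tag{D.2}
$$

Take $\chi\in C_c^\infty$ with $\int\chi^2=1$. Integration by parts gives
$$
\int\chi^2\big(\Delta u+\tfrac12|\nabla u|^2\big)=\int\big(\tfrac12\chi^2|\nabla u|^2-2\chi\nabla\chi\cdot\nabla u\big)\ge-2\int|\nabla\chi|^2.
$$
Replace $\chi$ by $\chi(\cdot+s\beta)$ and let $s\to\infty$. The lower bound does not change, while the integral of the right side of (D.2) against $\chi^2$ tends to $-\infty$. This contradiction proves Theorem 4(a).

### D.2 Balanced sampling

Suppose $G=0$, so that $\zeta=b\cdot x$. Put $\mu=\mu_0$ and $\kappa=b+\beta$. By (F3) and (2),
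$$
\tau_b\mu=e^{\alpha+\kappa\cdot x}\mu,\qquad F_0\propto e^{b\cdot x}L_\mu\,\mu.\tag{D.3}
$$
Comparing normalized means in the first identity gives $b=\nabla\log L_\mu(\kappa)-\nabla\log L_\mu(0)$. If $\kappa=0$, then $b=0$ and $\beta=0$, which is excluded. Strict convexity of $\log L_\mu$ therefore gives $\kappa\cdot b>0$.

Let $g$ be the exponential factor in the definition of $\mu$ in (5). It satisfies
$$
g(x-b)/g(x)=\exp(\kappa\cdot x-c-\kappa\cdot b/2).
$$
For $c=-\alpha-\kappa\cdot b/2$, the first identity in (D.3) is thus equivalent to $\tau_b\lambda=\lambda$ with $\lambda=\mu/g$. This proves (5).

Conversely, assume (5). The same computation gives (D.3). Set $\mu_0=\mu$ and $\mu_1=C\tau_b\mu$, with $C$ chosen so that $L_1\mu_0=F_0$. Then $L_0\mu_1=e^{\alpha+\beta\cdot x}F_0$. This measure has mass one, so it is $R_\beta$. By (F1), $\mu_0,\mu_1$ are factors of $(F_0,R_\beta)$. By (3), the contrast is $b\cdot x$. ∎

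## E Proof of the arithmetic dichotomy

### E.1 Irrational ratios

By Lemma 1(c), $\zeta$ is quadratic and has no residues. By (4), $\gamma m_1=m_0$ at every $(\xi,z)$. Irrationality forces $m_0=m_1=0$. Lemma 1(a) shows that $\log L_0$ and $\log L_1$ are quadratic. Theorem 5(a) follows from (F2).

### E.2 Integer ratios

By exchanging the groups, it suffices to treat $\gamma=k\in\{1,2,\dots\}$. Let $\varphi$ be the standard normal density. For $A>0$, let $\mathcal S_A$ be the set of symmetric probability measures with $\nu(dx)\le Ae^{-x^4}dx$. This set is convex, weakly compact, and nonempty for large $A$. For $\nu\in\mathcal S_A$, define the symmetric probability measure
$$
(T\nu)(dx)=Z(\nu)^{-1}e^{-x^4}L_\nu(x)^{1-k}\,(\nu^{*k}*\varphi)(x)\,dx,
$$
where $Z(\nu)$ is the normalizing constant.

**A fixed point.** Symmetry gives $L_\nu\ge1$, and $\nu^{*k}*\varphi\le1$. Hence $T\nu\le Z(\nu)^{-1}e^{-x^4}dx$. It remains to bound $Z(\nu)$ from below.

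Put $M=\int e^{x^2}d\nu\ge1$. By Jensen's inequality,
$$
M^{4k}\le\int e^{4kx^2}d\nu\le C_kA,\qquad \int x^2d\nu\le\log M.
$$
For $|x|\le1$ we have $L_\nu(x)\le e^{1/4}M$. Jensen's inequality also gives
$$
(\nu^{*k}*\varphi)(x)\ge\varphi(x)\exp\Big(-\frac k2\int y^2\,\nu(dy)\Big)\ge\varphi(1)M^{-k/2}.
$$
Integrating over $[-1,1]$ yields $Z(\nu)\ge c_kM^{-2k}\ge c_k'A^{-1/2}$. Thus $T$ maps $\mathcal S_A$ into itself when $A$ is large.

Weak convergence in $\mathcal S_A$ implies pointwise convergence of $L_\nu$ and of $\nu^{*k}*\varphi$. So $T$ is continuous by dominated convergence. The Schauder–Tychonoff theorem provides $\nu=T\nu$.

**The pair.** Put $\mu_0=\nu^{*k}*\varphi$ and $\mu_1=C\nu$. Then $L_0=e^{x^2/2}L_\nu^k$ and $L_1=CL_\nu$. Both measures are sub-Gaussian, and $\log L_\nu(x)=O(1+|x|^{4/3})$. Hence $F_0=L_1\mu_0$ is sub-Gaussian, and we choose $C$ to make it a probability measure. The fixed-point equation gives
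$$
F_1:=L_0\mu_1=Z(\nu)^{-1}e^{x^2/2-x^4}F_0.
$$
The pair lies in the DRM with $Q=(1,x^2,x^4)^\top$, and both densities are smooth and positive. The target has tails lighter than those of any Gaussian law. By (F1) and (3), modulo constants,
$$
\zeta=\frac{1-k}{2}x^2+k\log L_\nu-\Big(k\log L_\nu+\frac{x^2}2\Big)=-\frac k2x^2\in\operatorname{span}(Q).
$$
The gain is zero. ∎
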